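# Monotonicity and the existence of solutions of stationary fully nonlinear mean field games with local couplings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study stationary mean field games with controlled, uniformly elliptic diffusion and a local coupling $F(m)$, on smooth bounded domains with Dirichlet conditions. For bounded $F\in C^1([0,\infty))$ we show, in each of two classes of games, that a solution exists for all data if and only if $F$ is nondecreasing. In the first class the dimension is arbitrary, the coupling is purely local, players leave at a constant positive rate, and the discount rate may be controlled. In the second class the dimension is at least two, there are no lower-order terms, and a completely continuous coupling is added to $F(m)$. The counterexamples exclude solutions in mixed strategies, and their diffusion matrices are arbitrarily close to the identity. For bounded nondecreasing $F$, existence requires neither differentiability of the Hamiltonian nor the Cordes condition.

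**Keywords.** Mean field games, controlled diffusion, local couplings, partial differential inclusions, nonexistence of equilibria.

## 1. Introduction

### 1.1. Fully nonlinear mean field games with local couplings

In the theory of mean field games (MFG) of Lasry and Lions [15] and Huang, Malhamé and Caines [12], an equilibrium solves a Hamilton–Jacobi–Bellman (HJB) equation coupled to a Kolmogorov–Fokker–Planck (KFP) equation. We consider the stationary system

$$
\begin{aligned}
H(x,u,Du,D^2u)&=F(m)+K[m]&&\text{in }\Omega,\\
-D^2:(\bar a m)+\operatorname{div}(\bar b m)+\lambda m&=G&&\text{in }\Omega,\\
u=m&=0&&\text{on }\partial\Omega,
\end{aligned}\tag{1.1}
$$

with Hamiltonian

$$
H(x,r,\zeta,M)=\max_{\alpha\in\mathcal A}\{-a(x,\alpha):M-b(x,\alpha)\cdot\zeta+c(x,\alpha)r-f(x,\alpha)\}.\tag{1.2}
$$

Here $u$ is the value function, $m$ is the density of players, $G\ge0$ is the source of players, and $\lambda\ge0$ is a constant exit rate. The coefficient $c$ is the total rate at which costs are discounted. The pair $(\bar a,\bar b)$ consists of the diffusion and drift of an optimal, possibly mixed, feedback. The coupling has a local part $F(m(x))$ and a completely continuous part $K[m]$, which may vanish.

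For fixed nondegenerate diffusion, monotonicity of the coupling serves mainly to give uniqueness. The KFP equation makes the densities strongly compact, so existence holds for broad classes of nonmonotone local couplings; see [16, 17]. Nonexistence is known for unbounded aggregating couplings $-m^\alpha$ [3, 4], where the obstruction is concentration. Decreasing couplings in first-order problems can produce discontinuous and nonunique solutions [11].

For controlled diffusion, existence has been proved for nonlocal couplings with suitable continuity properties [2, 14] and under monotonicity assumptions [1, 8]. The closest work to ours is that of Sales and Smears [19]. They solve (1.1) on convex domains, under the Cordes condition and without lower-order terms, when $F=0$ and $K$ is any completely continuous operator. Their Hamiltonians may be nondifferentiable and $K$ need not be monotone. However, no nonconstant local coupling is completely continuous.

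This raises the question of which local couplings are compatible with an existence theorem when the players control their diffusion.

### 1.2. Main results

Theorem 3.1 answers this question for $C^1$ couplings under a growth condition that includes all bounded ones. In each of the following classes, **the system is solvable for all data if and only if $F$ is nondecreasing**.

- The coupling is purely local ($K=0$), $\lambda>0$, and the Hamiltonians have the general form (1.2). The dimension is arbitrary.
- There are no lower-order terms, $K$ is an arbitrary completely continuous operator, and $d\ge2$. On smooth convex domains this includes the setting of [19] with $F(m)$ added to the coupling.

Thus the Lasry–Lions condition becomes a condition for existence. For example, take $F(m)=-\varepsilon_0\tanh m$ with any $\varepsilon_0>0$, and any nonzero smooth source $G\geq 0$. An arbitrarily small amount of control over the diffusion can then remove every equilibrium. To our knowledge, nonexistence caused by a bounded smooth local coupling has not previously been shown for a uniformly elliptic game.

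The counterexamples use either a controlled discount rate or a small nonzero $K$. We do not settle the case in which $K=0$ and the discount rate is constant.

### 1.3. Approach to the analysis

Sufficiency combines the variational inequality (VI) formulation of [19] with the convex duality used for monotone games since [15].

For necessity we use controlled time changes, a type of control also considered in [2]. On an interval where $F$ decreases, we choose the cost of slowing down to balance exactly the benefit of the resulting increase in density. A continuum of speeds is then pointwise self-consistent, and arbitrarily weak oscillations in the cost select the two extreme speeds. Rapid alternation between these speeds gives the same mean density as the reference speed, but a different mean value of $\Delta u$.

We turn this discrepancy into a contradiction by making the oscillations depend on the state of the game. The construction draws on nonattainment in nonconvex optimal control [9], dithering [20], and stabilization by oscillating feedback [5].

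Sections 2 and 3 give the setting and the results, and Section 4 proves existence. Section 5 introduces the time changes, and Sections 6 and 7 construct the counterexamples. Appendix A provides an auxiliary function.

## 2. Notation and formulation of the problem

Let $\Omega\subset\mathbb R^d$ be a bounded connected open set with $C^\infty$ boundary. Fix $p\in[2,\infty)$ and put

$$
q=\frac p{p-1},\qquad V=W^{2,p}(\Omega)\cap W^{1,p}_0(\Omega).
$$

We write $\|\cdot\|_t$ for the norm of $L^t(\Omega)$ and $(v,w)=\int_\Omega vw\,dx$. The source $G\in V^*$ is nonnegative, meaning that $\langle G,v\rangle\ge0$ for $v\ge0$. The operator $K:L^q\to L^p$ is completely continuous: it maps weakly convergent sequences to strongly convergent ones. The function $F:[0,\infty)\to\mathbb R$ is continuous and satisfies

$$
|F(t)|\le C(1+t^{q-1}).\tag{2.1}
$$

We set $F(t)=F(0)$ for $t<0$ and $\Phi(t)=\int_0^tF$.

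### 2.1. The Hamiltonian

We call $H$ *admissible* if it has the form (1.2), where $\mathcal A$ is a compact metric space, the coefficients are continuous on $\overline\Omega\times\mathcal A$, $c\ge0$, and $a$ is symmetric and positive definite.

The subdifferential $\partial H$ is always taken in $(\zeta,M)$. It is the convex hull of the pairs $-(b,a)(x,\alpha)$ over the maximizers $\alpha$; see [19, Proposition 2.2 and Appendix B].

The *Cordes condition* requires $|a|^2/(\operatorname{Tr}a)^2\le1/(d-1+\varepsilon_C)$ for some $\varepsilon_C\in(0,1]$, where $|\cdot|$ is the Frobenius norm. It holds when $a$ is uniformly close to the identity $I$.

### 2.2. Formulation of the problem

We use the partial differential inclusion formulation of [17, 19]. A *solution* of (1.1) is a pair $(u,m)\in V\times L^q$, with $m\ge0$, such that

$$
H(x,u,Du,D^2u)=F(m)+K[m]\quad\text{a.e.},\tag{2.2}
$$

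and such that, for some measurable selection $-(\bar b,\bar a)\in\partial H(x,u,Du,D^2u)$,

$$
(m,-\bar a:D^2v-\bar b\cdot Dv+\lambda v)=\langle G,v\rangle\qquad\forall v\in V.\tag{2.3}
$$

Existence will be proved under the following hypothesis.

**Assumption 2.1.** The Hamiltonian is admissible and one of the following holds:

- **(A)** $p>d$;
- **(B)** $p=2$, $\Omega$ is convex, $b=0$, $c=\lambda=0$, and $a$ satisfies the Cordes condition.

For nonexistence, given $G\in C^\infty(\overline\Omega)$, we use the reference density $\mu$ defined by

$$
-\Delta\mu+\lambda\mu=G\ \text{ in }\Omega,\qquad\mu=0\ \text{ on }\partial\Omega.
$$

**Assumption 2.2.** The source $G\in C^\infty(\overline\Omega)$ is nonnegative, $F\in C^1([0,\infty))$, and $F'(t)<0$ for some $t\in(0,\max\mu)$.

Under this assumption, $\mu>0$ in $\Omega$.

## 3. Main results

### 3.1. Characterization of the local couplings

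**Theorem 3.1.** *Let $F\in C^1([0,\infty))$ satisfy (2.1).*

1. *Let $d\ge1$, $p>d$, $\lambda>0$ and $K=0$. Problem (1.1) has a solution for every admissible $H$ and every nonnegative $G\in C^\infty(\overline\Omega)$ if and only if $F$ is nondecreasing.*
2. *Let $d\ge2$, $p>d$ and $\lambda=0$. Problem (1.1) has a solution for every admissible $H$ with $b=0$ and $c=0$, every nonnegative $G\in C^\infty(\overline\Omega)$ and every completely continuous $K$ if and only if $F$ is nondecreasing.*

*If $\Omega$ is convex, the second statement also holds with $p=2$ in place of $p>d$, provided that $H$ is restricted to satisfy the Cordes condition.*

This is a consequence of the next three theorems.

### 3.2. Existence of a solution

**Theorem 3.2.** *Suppose that Assumption 2.1 holds and that $F$ is continuous, nondecreasing and satisfies (2.1). Then (1.1) has a solution for every nonnegative $G\in V^*$ and every completely continuous $K:L^q\to L^p$.*

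The proof is given in Section 4.

### 3.3. Nonexistence of solutions

**Theorem 3.3 (Purely local couplings).** *Let $d\ge1$, $p\geq2$, $\lambda>0$ and $K=0$, and suppose that Assumption 2.2 holds. For any $c_0,\delta_0>0$ there is an admissible Hamiltonian, with $\mathcal A=[-1,1]^2$ and $C^1$ coefficients satisfying*

$$
|a-I|\le\delta_0,\qquad b=0,\qquad|c-c_0|\le\delta_0,
$$

*for which (1.1) has no solution.*

**Theorem 3.4 (No lower-order terms).** *Let $d\ge2$, $p\geq2$ and $\lambda=0$, and suppose that (2.1) and Assumption 2.2 hold. For any $\delta_0>0$ and $j\in\mathbb N$ there exist*

- *an admissible Hamiltonian with $C^1$ coefficients, $b=0$, $c=0$ and $|a-I|\le\delta_0$;*
- *a completely continuous $C^\infty$ map $K:L^1(\Omega)\to C^j(\overline\Omega)$ with $\sup_m\|K[m]\|_{C^j}\le\delta_0$,*

*for which (1.1) has no solution. If $F$ is $C^\infty$, so are the coefficients.*

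The proofs are given in Sections 6 and 7.

**Remark 3.5.** If $a=I$ and $b=0$, the KFP equation reduces to $m=\mu$, and (1.1) is solvable regardless of monotonicity. The failure of existence is therefore caused by the control of the diffusion. The data constructed in Theorems 3.3 and 3.4 depend on $F$ and $G$, and we do not claim that nonexistence persists under their perturbation.

*Proof of Theorem 3.1.* Sufficiency follows from Theorem 3.2. If $F$ is not nondecreasing, then $F'(t)<0$ for some $t>0$, so Assumption 2.2 holds for a sufficiently large constant $G$. Theorems 3.3 and 3.4 give necessity. Their Hamiltonians satisfy the Cordes condition when $\delta_0$ is small. ∎

## 4. Existence for nondecreasing local couplings

In this section the hypotheses of Theorem 3.2 are in force.

### 4.1. The HJB equation

For $w\in C(\overline\Omega)$, define the convex operator

$$
H_w[v]=H(x,w,Dv,D^2v)+\lambda(v-w).
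$$

In case (B) it does not depend on $w$.

**Lemma 4.1.** *For every $g\in L^p$ there is a unique $T_wg\in V$ with $H_w[T_wg]=g$, and*

$$
\|T_wg\|_V\le C_0(1+\|w\|_p+\|g\|_p).\tag{4.1}
$$

*If $v_1,v_2\in V$ and $H_w[v_1]\le H_w[v_2]$, then $v_1\le v_2$. In case (A), all $v_1,v_2\in V$ satisfy*

$$
\|v_1-v_2\|_\infty\le C\|H_w[v_1]-H_w[v_2]\|_d.\tag{4.2}
$$

*The constants are independent of $w$.*

*Proof.* In case (A) we use [6, Theorem 1.2 and Remark 1.3]. This result applies to uniformly elliptic Bellman equations on bounded $C^{1,1}$ domains whose leading coefficients are continuous uniformly in the control, whose drift and nonnegative discount are bounded, and whose free terms are dominated by some $\bar g\in L^p$, $p>d$. It gives a unique solution in $V$, of norm at most $C\|\bar g\|_p$. Here we take $\bar g=C(1+|w|)+|g|$. In case (B), unique solvability and (4.1) are [19, Lemma 5.1].

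Taking convex combinations of the coefficients at the maximizers for $v_1$ and $v_2$, we can write

$$
H_w[v_1]-H_w[v_2]=(-\tilde a:D^2-\tilde b\cdot D+\lambda)(v_1-v_2)
$$

with measurable coefficients. In case (A) the remaining assertions follow from the Aleksandrov–Bakelman–Pucci (ABP) estimate [10, Theorem 9.1]. In case (B), $\tilde a$ satisfies the Cordes condition, and [19, Theorem 5.4] states that $v\in V$ and $-\tilde a:D^2v\ge0$ imply $v\ge0$. ∎

### 4.2. The variational inequality

Put $R=C_0\|G\|_{V^*}$ and $\mathcal B=\{m\in L^q:m\ge0,\ \|m\|_q\le R\}$. For $h\in L^p$, let $\mathcal M(w,h)$ be the set of $m\in L^q$ for which $u=T_w(F(m)+h)$ satisfies

$$
\langle G,v-u\rangle\le(m,H_w[v]-H_w[u])\qquad\forall v\in V.\tag{4.3}
$$

**Lemma 4.2.** *The set $\mathcal M(w,h)$ is a nonempty, convex, weakly closed subset of $\mathcal B$. All its elements give the same function $u$, denoted by $U(w,h)$.*

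*Suppose that $w_j\to w$ uniformly, $h_j\to h$ in $L^p$, and $m_j\in\mathcal M(w_j,h_j)$ converges weakly to $m$. Then $m\in\mathcal M(w,h)$. In case (A), also $U(w_j,h_j)\to U(w,h)$ uniformly.*

*Proof.* By convexity of $H_w$ and comparison, $\Gamma_w(g)=\langle G,T_wg\rangle$ is concave and nondecreasing on $L^p$. It satisfies $|\Gamma_w(g)|\le R(1+\|w\|_p+\|g\|_p)$ and is therefore continuous. Hence

$$
\mathcal C_w(m)=\sup_{g\in L^p}\{\Gamma_w(g)-(m,g)\}
=\sup_{v\in V}\{\langle G,v\rangle-(m,H_w[v])\}
$$

is proper, convex and weakly lower semicontinuous. Replacing $g$ by $tg$ and letting $t\to\infty$ shows that its domain lies in $\mathcal B$. Indeed, the growth bound gives $\|m\|_q\le R$ and monotonicity gives $m\ge0$.

The minimizers of the convex functional

$$
\mathcal J_{w,h}(m)=\mathcal C_w(m)+\int_\Omega\Phi(m)\,dx+(m,h)
$$

thus form a nonempty, convex, weakly closed subset of $\mathcal B$. By (2.1), the integral term is differentiable. So $m$ is a minimizer exactly when $-g\in\partial\mathcal C_w(m)$, where $g=F(m)+h$. By Fenchel duality this means $\mathcal C_w(m)=\Gamma_w(g)-(m,g)$, which is (4.3). The set of minimizers is therefore $\mathcal M(w,h)$.

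For a minimizer $m$ and any $m'$, the subgradient inequality gives

$$
0\le\int_\Omega\int_{m(x)}^{m'(x)}\bigl(F(t)-F(m(x))\bigr)\,dt\,dx
\le\mathcal J_{w,h}(m')-\mathcal J_{w,h}(m).\tag{4.4}
$$

If $m'$ is also a minimizer, then $F(m')=F(m)$ a.e. Thus $U(w,h)$ is well defined.

For the last assertions, note that $|H_{w_j}[v]-H_w[v]|\le C\|w_j-w\|_\infty$. The functionals $\mathcal J_{w_j,h_j}$ and $\mathcal J_{w,h}$ therefore have the same domain, and their difference tends to zero uniformly there. Consequently $(m_j)$ is a minimizing sequence for $\mathcal J_{w,h}$, and $m$ is a minimizer.

Apply (4.4) with $m'=m_j$. Since $F$ is continuous and nondecreasing, $F(m_j)\to F(m)$ in measure. This sequence is bounded in $L^p$, so in case (A) it converges in $L^d$. Estimate (4.2) completes the proof. ∎

### 4.3. Proof of Theorem 3.2

Equip $\mathcal B$ with the weak topology, in which it is compact and metrizable. In case (B), the map $m\mapsto\mathcal M(0,K[m])$ has nonempty convex values and a closed graph. It has a fixed point by the Kakutani–Fan–Glicksberg theorem.

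In case (A), let $\Pi$ denote truncation to $[-R_1,R_1]$, where $R_1$ is chosen below. Let $\mathcal W\subset C(\overline\Omega)$ be the compact convex set of functions bounded by $R_1$ and with Lipschitz constant at most $R_2$. The functions $F(m')+K[m]$, for $m,m'\in\mathcal B$, are bounded in $L^p$. By (4.1) and Sobolev embedding, for sufficiently large $R_2=R_2(R_1)$ the map

$$
(w,m)\longmapsto\{\Pi U(w,K[m])\}\times\mathcal M(w,K[m])
$$

sends $\mathcal W\times\mathcal B$ into itself. By Lemma 4.2, it too has a fixed point. At this point, $u=U(w,K[m])$ satisfies

$$
H(x,\Pi u,Du,D^2u)+\lambda(u-\Pi u)=F(m)+K[m].
$$

Subtract $H(x,0,0,0)$ and linearize as in Lemma 4.1. The zeroth-order term has the sign of $u$, so the ABP estimate bounds $\|u\|_\infty$ independently of $R_1$. Choosing $R_1$ above this bound gives $w=u$.

In both cases we have obtained (2.2) and

$$
\langle G,v-u\rangle-\lambda(m,v-u)\le\mathcal I(Dv,D^2v)-\mathcal I(Du,D^2u)\qquad\forall v\in V,
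$$

where $\mathcal I(\zeta,M)=\int_\Omega mH(x,u,\zeta,M)\,dx$. This is a continuous convex functional on $L^p(\Omega;\mathbb R^d\times\mathbb R^{d\times d}_{\rm sym})$.

By the subdifferential chain rule [7, Proposition I.5.7], $G-\lambda m$ is the composition of $v\mapsto(Dv,D^2v)$ with an element of $\partial\mathcal I(Du,D^2u)$. By [18], such an element is an $L^q$ function with values in $m\,\partial H(x,u,Du,D^2u)$ a.e. Divide it by $m$ on $\{m>0\}$ and take any measurable selection on $\{m=0\}$. This gives (2.3). ∎

## 5. Controlled time changes

From now on Assumption 2.2 holds. For $\delta\in(0,1/2)$ and $\chi\in C_c^\infty(\Omega;[0,1])$, define

$$
\tau(x,\theta)=1+\delta\chi(x)\theta,\qquad
\xi(x,\theta)=\int_1^{\tau(x,\theta)}t\mu(x)F'(t\mu(x))\,dt,\qquad\theta\in[-1,1].
$$

The control $\theta$ will correspond to the diffusion $I/\tau$. Let $P$ be a primitive of $tF'(t)$. Then

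$$
\xi=\tau F(\tau\mu)-F(\mu)-\int_1^\tau F(t\mu)\,dt=\frac{P(\tau\mu)-P(\mu)}\mu.\tag{5.1}
$$

In particular $\xi(\cdot,\theta)\in C^1_c(\Omega)$. Set

$$
e(x)=\frac{\xi(x,1)+\xi(x,-1)}2,\qquad
\beta_0(x)=\frac12\int_{-1}^1\tau(x,\theta)F'\bigl(\tau(x,\theta)\mu(x)\bigr)\,d\theta.
$$

The function $\beta_0$ is continuous on $\overline\Omega$, and

$$
\xi(x,\theta)=e(x)+\beta_0(x)\mu(x)\bigl(\tau(x,\theta)-1\bigr)\qquad\text{for }\theta=\pm1.\tag{5.2}
$$

Since $\xi(x,0)=0$, the function $e$ measures the discrepancy described in Section 1.3.

**Lemma 5.1.** *There are arbitrarily small $\delta>0$ for which one can find $x_0\in\Omega$, a sign $\gamma\in\{-1,1\}$, a number $s_0>0$, and a compact interval $J\subset(0,\infty)$ on which $F'<0$, such that every sufficiently small ball $B$ centred at $x_0$ has the following properties.*

1. *If $x\in\overline B$, $|t-1|\le\delta$ and $|s|\le s_0$, then $t(\mu(x)+s)\in J$.*
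2. *There are $\chi\in C_c^\infty(B;[0,1])$ and $c_B>0$ such that $\int_Bk\gamma e\,dx\le-c_B$ for every measurable $k$ with $1\le k\le2$.*

*Proof.* Let $J_0$ be a component of $\{t\in(0,\max\mu):F'(t)<0\}$. At its left endpoint either $t=0$ or $F'(t)=0$. Thus $P'$ is negative on $J_0$ and tends to zero at this endpoint, so $P$ is not affine on $J_0$.

A continuous function whose second symmetric derivative vanishes on an interval is affine there. Hence there are arbitrarily small $\delta$ and points $m_0$, with $m_0[1-\delta,1+\delta]\subset J_0$, such that

$$
P((1+\delta)m_0)+P((1-\delta)m_0)-2P(m_0)\ne0.
$$

Let $-\gamma$ be the sign of this number. Choose $x_0$ with $\mu(x_0)=m_0$, and a compact interval $J\subset J_0$ containing $m_0[1-\delta,1+\delta]$ in its interior. The first property follows by continuity.

By (5.1), for small $B$ we have $\gamma e\le-e_0<0$ on $\{\chi=1\}$ and $|e|\le C$ on $B$, with constants independent of $\chi$. The second property follows by making the measure of $B\setminus\{\chi=1\}$ sufficiently small. ∎

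With these choices, $\xi$ is nonincreasing in $\theta$. The next lemma identifies the optimal speed.

**Lemma 5.2.** *Let $x\in\overline\Omega$, $X\in\mathbb R$ and $|S-\mu(x)|\le s_0$. Set*

$$
y=\max_{|\theta|\le1}\frac1{\tau(x,\theta)}\left(X+\int_1^{\tau(x,\theta)}F(tS)\,dt\right).
$$

*All maximizers give the same value of $\tau$, and*

$$
X=\tau y-\int_1^\tau F(tS)\,dt.\tag{5.3}
$$

*If $F(\tau S)\ne y$, then $\tau=1+\delta\chi(x)\operatorname{sgn}(F(\tau S)-y)$.*

*Proof.* The case $\chi(x)=0$ is immediate. Otherwise consider

$$
\tau\longmapsto X+\int_1^\tau F(tS)\,dt-\tau y,\qquad|\tau-1|\le\delta\chi(x).
$$

This function is nonpositive and vanishes exactly at the maximizing values. Its derivative $F(\tau S)-y$ is strictly decreasing by Lemma 5.1. Its maximum point is therefore unique, and is the corresponding endpoint when the derivative there is nonzero. ∎

## 6. Nonexistence for purely local couplings

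In this section $\lambda>0$ and $K=0$. Constants are independent of the small parameter $\varepsilon$ and of the putative solution.

### 6.1. Construction of the Hamiltonian

Let $\varphi$ solve $-\Delta\varphi+c_0\varphi=1$ with zero boundary values, and put $C_G=\|(-\Delta)^{-1}G\|_\infty$. Apply Lemma 5.1 with $\delta$ small in terms of $\delta_0$ and $c_0$.

Choose $B$ so small that $\sup_B\varphi\le2\inf_B\varphi$ and that every $s\in W^{2,d}(\Omega)\cap C(\overline\Omega)$ vanishing on $\partial\Omega$ satisfies

$$
|-\Delta s+\lambda s|\le\lambda C_G\mathbf 1_B\quad\Longrightarrow\quad\|s\|_\infty\le s_0.\tag{6.1}
$$

The latter is possible by the ABP estimate. Take $\chi$ from Lemma 5.1, so that $\int\gamma e\varphi<0$. For sufficiently small $\kappa>0$, the function $g=-e-\gamma\kappa$ satisfies

$$
\gamma(g+e)=-\kappa,\qquad\int_\Omega\gamma g\varphi\,dx>0.\tag{6.2}
$$

Choose a smooth nondecreasing function $\eta$ which vanishes on $(-\infty,0]$, is constant on $[1,\infty)$, and satisfies $0<\eta(t)\le\min\{t,1\}$ for $t>0$. Define $Q$ by

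$$
Q''=|\eta''|+(\eta')^2,\qquad Q(0)=Q'(0)=0.
$$

Then $0\le Q(t)\le Ct_+$. Let $W$ be the $C^1$ function of Lemma A.1. For $0<\varepsilon\le s_0$, set

$$
S(x,r)=\mu(x)+\varepsilon\eta(\gamma r)W(x),
$$

$$
\ell(x,r,\theta)=c_0r+\sqrt\varepsilon\,Q(\gamma r)+F(\mu(x))-g(x)+\int_1^{\tau(x,\theta)}F(tS(x,r))\,dt,
$$

and

$$
H(x,r,M)=\max_{|\theta|\le1}\frac{-\operatorname{Tr}M+\ell(x,r,\theta)}{\tau(x,\theta)}.\tag{6.3}
$$

The integral in $\ell$ vanishes outside $\operatorname{supp}\chi$. On $B$ it equals $(\Phi(\tau S)-\Phi(S))/S$, which is a $C^2$ function of $(\tau,S)$. Its second derivative in $r$ is therefore bounded in absolute value by $C\varepsilon Q''(\gamma r)$.

For small $\varepsilon$, it follows that $\ell$ is convex in $r$ and that $|\partial_r\ell-c_0|\le C\sqrt\varepsilon$. Since $\ell$ is affine for $r\le-1$ and for $r\ge1$, it is the maximum of its tangent lines at points $r'\in[-1,1]$. Thus (6.3) is admissible, with controls $(\theta,r')\in[-1,1]^2$ and

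$$
a=\frac I\tau,\qquad b=0,\qquad
c=\frac{\partial_r\ell(x,r',\theta)}\tau,\qquad
f=\frac{r'\partial_r\ell(x,r',\theta)-\ell(x,r',\theta)}\tau.
$$

These coefficients are $C^1$. They satisfy the bounds of Theorem 3.3 when $\delta$ and $\varepsilon$ are small.

### 6.2. Proof of Theorem 3.3

Suppose that $(u,m)$ is a solution, and abbreviate $S=S(x,u(x))$. By Lemma 5.2, the selection in (2.3) is $\bar a=I/\tau$, $\bar b=0$, where $\tau=\tau(x)$ is the unique maximizing value. Put

$$
\sigma=m/\tau,\qquad s=\sigma-\mu.
$$

**Step 1: regularity and the optimal control.** Equation (2.3) reads $(\sigma,-\Delta v)=(G-\lambda m,v)$. Since $-\Delta:V\to L^p$ is onto, $\sigma$ is the strong Dirichlet solution of $-\Delta\sigma=G-\lambda m$. In particular $0\le\sigma\le C_G$, and

$$
\Delta s=\lambda s+\lambda(\tau-1)\sigma=\lambda\tau s+\lambda\mu(\tau-1).\tag{6.4}
$$

Hence $\|\Delta s\|_\infty\le C_1$, and $s$ is bounded in $W^{2,t}$ for each finite $t$, uniformly in $\varepsilon$. By (6.1), $|s|\le s_0$.

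By (5.3), the HJB equation becomes

$$
-\Delta u+c_0u+\sqrt\varepsilon\,Q(\gamma u)
=g-F(\mu)+\tau F(\tau\sigma)-\int_1^\tau F(tS)\,dt.\tag{6.5}
$$

The right-hand side is bounded, so elliptic regularity gives $u\in W^{2,t}$ for all finite $t$. In particular $u,s\in C^1(\overline\Omega)$.

On $B$, both $\tau S$ and $\tau\sigma$ belong to $J$, where $F$ is strictly decreasing. Lemma 5.2 therefore yields

$$
\tau=1+\delta\chi\operatorname{sgn}(\sigma-S)\qquad\text{a.e. on }\{\sigma\ne S\}.\tag{6.6}
$$

**Step 2: a bound for $s$.** Let $u_*=\max_{\overline\Omega}\gamma u\ge0$, so that $|S-\mu|\le\varepsilon\eta(u_*)$. On the open set $\{s>\varepsilon\eta(u_*)\}$, (6.6) gives $\tau\ge1$, and (6.4) gives $\Delta s\ge0$. The maximum principle shows that this set is empty. The same argument applies to $-s$. Therefore

$$
\|s\|_\infty\le\varepsilon\eta(u_*)\le\varepsilon\min\{u_*,1\}.\tag{6.7}
$$

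Interpolation with the uniform $W^{2,t}$ bound, for $t>d$, shows that $\|Ds\|_\infty=o(1)$ as $\varepsilon\to0$, uniformly over all solutions.

**Step 3: the case $u_*=0$.** By (6.7), $s=0$, and then (6.4) gives $\tau=1$ a.e. Equation (6.5) reduces to $-\Delta u+c_0u=g$. Testing with $\varphi$ and using (6.2), we obtain

$$
\int_\Omega\gamma u\,dx=\int_\Omega\gamma g\varphi\,dx>0.
$$

This contradicts $\gamma u\le0$.

**Step 4: the case $u_*>0$.** Let $O=\{\gamma u>0\}$. In $O$, the equality $\sigma=S$ means

$$
W=\frac s{\varepsilon\eta(\gamma u)}.
$$

The right-hand side belongs to $C^1(O)\cap W^{2,1}_{\rm loc}(O)$, so Lemma A.1 shows that equality holds only on a null set. By (6.6), $\tau=1\pm\delta\chi$ a.e. in $O$. We may therefore use (5.2) there.

Combining (5.1), (5.2), (6.4), (6.5) and (6.7) gives

$$
-\Delta u+c_0u+\sqrt\varepsilon\,Q(\gamma u)
=g+e+\frac{\beta_0}\lambda\Delta s+\mathcal O(\varepsilon)\qquad\text{a.e. in }O.\tag{6.8}
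$$

Fix $\beta\in C^\infty(\overline\Omega)$, independently of $\varepsilon$, with $C_1\|\beta-\beta_0/\lambda\|_\infty\le\kappa/4$. Set $w=\gamma(u+\beta s)$. For small $\varepsilon$ we have $\sqrt\varepsilon\,Q(\gamma u)\le c_0\gamma u$ in $O$. Thus (6.2) and (6.8) imply

$$
-\Delta w\le-\kappa+\frac\kappa4+C\bigl(\varepsilon+\|Ds\|_\infty\bigr)\le0\qquad\text{a.e. in }O.
$$

For small $\varepsilon$, (6.7) also gives $|\beta s|\le u_*/3$. Since $u=0$ on $\partial O$, the maximum principle yields

$$
\frac{2u_*}3\le\max_{\overline O}w\le\max_{\partial O}w\le\frac{u_*}3.
$$

This is impossible, and the proof is complete. ∎

## 7. Nonexistence without lower-order terms

Now let $d\ge2$ and $\lambda=0$. The Hamiltonian may no longer depend on $u$ itself. We instead introduce a second control, in a separate ball, which responds to the effect of $\xi$ on $D^2u$. Constants in this section are independent of the parameters $N$ and $\varepsilon$. We first fix $N$ large and then take $\varepsilon$ small.

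### 7.1. Construction of the data

Apply Lemma 5.1 with $\delta$ small in terms of $\delta_0$. Let $\mathcal G$ be the Dirichlet Green function of $-\Delta$. The function $\mathcal G(\cdot,x_0)$ is unbounded on the connected set $\Omega\setminus\{x_0\}$, so its Hessian is nonzero at some $x_*\ne x_0$. Choose a symmetric matrix $A$, with $|A|=1$, such that

$$
k(x,y)=-A:D_x^2\mathcal G(x,y)
$$

satisfies $\gamma k(x_*,x_0)>0$.

Take small balls $B$ and $B'$ centred at $x_0$ and $x_*$, whose doubles $2B$ and $2B'$ have disjoint closures in $\Omega$. We can arrange that $k_0\le\gamma k\le2k_0$ on $B'\times B$ for some $k_0>0$. Lemma 5.1 provides $\chi$ and $\kappa>0$ such that

$$
\int_Bk(x,y)e(y)\,dy\le-5\kappa\qquad\forall x\in B'.\tag{7.1}
$$

Choose three further functions:

- a nonzero $\psi\in C_c^\infty(B';[0,1])$;
- $\chi_1\in C_c^\infty(2B;[0,1])$ with $\chi_1=1$ on $B$;
- $\phi\in C_c^\infty(2B')$ with $A:D^2\phi=1$ on $B'$.

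Define

$$
H(x,M)=\max_{|\theta|\le1}\frac1\tau\left(-\operatorname{Tr}M+F(\mu)+\int_1^\tau F(t\mu)\,dt\right)
+\varepsilon\psi(x)(\kappa-A:M)_+,\tag{7.2}
$$

where $\tau=\tau(x,\theta)$. For small $\varepsilon$ this Hamiltonian is admissible, with controls $(\theta,\vartheta)\in[-1,1]\times[0,1]$ and diffusion $a=I/\tau+\varepsilon\vartheta\psi A$. Its coefficients have the properties stated in Theorem 3.4.

For $m\in L^1(\Omega)$, set

$$
\rho(m)=\iint_{\Omega\times\Omega}\exp(-|x-y|^2)(m-\mu)(x)(m-\mu)(y)\,dx\,dy,
\qquad\omega(m)=(m-\mu,-\Delta\phi).
$$

The Gaussian has a strictly positive Fourier transform, so $\rho(m)\ge0$, with equality only for $m=\mu$. Both functionals are smooth and weakly sequentially continuous. Define

$$
K[m](x)=\chi_1(x)\left[\varepsilon\exp\!\Big(-\frac1{\rho(m)}\Big)\sin\frac{Nx_1}{\rho(m)}
-\gamma\sqrt\varepsilon\tanh\frac{\omega(m)}\varepsilon\right],\tag{7.3}
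$$

where the first term is zero if $\rho(m)=0$.

The map $\rho\mapsto\exp(-1/\rho)\sin(Nx_1/\rho)$, extended by zero for $\rho\le0$, is smooth and bounded with values in $C^j(\overline\Omega)$. Hence $K$ is smooth and completely continuous, and $\|K[m]\|_{C^j}\le C_{j,N}\sqrt\varepsilon$.

### 7.2. Proof of Theorem 3.4

Suppose that $(u,m)$ is a solution. Write $z=-A:D^2u$, $\rho=\rho(m)$ and $\omega=\omega(m)$. The selection in (2.3) has the form

$$
\bar a=I/\tau+\varepsilon\vartheta\psi A,\qquad\tau=1+\delta\chi\theta,
$$

with measurable $\theta\in[-1,1]$ and $\vartheta\in[0,1]$. Here $\tau$ is the maximizing value of Lemma 5.2. On $\{\psi>0\}$ we have $\vartheta=0$ where $z<-\kappa$ and $\vartheta=1$ where $z>-\kappa$. Put

$$
\sigma=m/\tau,\qquad s=\sigma-\mu,\qquad n=\varepsilon\vartheta\psi m\ge0,\qquad E=\{n>0\}\subset B'.
$$

**Step 1: consequences of the two equations.** Equation (2.3) becomes

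$$
(s,-\Delta v)=(n,A:D^2v)\qquad\forall v\in V.\tag{7.4}
$$

By duality and the Calderón–Zygmund estimate, $\|s\|_q\le C\|n\|_q$. Since $m=\mu+s$ on $B'$, we also have $\|n\|_q\le\varepsilon(C|E|^{1/q}+\|s\|_q)$. Thus, for small $\varepsilon$,

$$
\|s\|_q+\|n\|_q\le C\varepsilon|E|^{1/q}.\tag{7.5}
$$

In particular $\rho\le\rho_0$, where $\rho_0$ is independent of $N$ and $\varepsilon$.

In (7.4), first take $v=\phi$, recalling that $\tau=1$ on $2B'$. Then take $v=(-\Delta)^{-1}h$ with $h$ supported in $B$. This gives

$$
0\le\omega=\int_\Omega n\,dx\le C\varepsilon,\qquad|s|\le2k_0\omega\quad\text{a.e. in }B.\tag{7.6}
$$

By (5.1) and (5.3), the HJB equation is

$$
-\Delta u=\xi(\cdot,\theta)+\tau K[m]+\mathcal R,\qquad
\mathcal R=\tau\bigl(F(\tau\sigma)-F(\tau\mu)\bigr)-\varepsilon\psi(z+\kappa)_+.\tag{7.7}
$$

The function $F$ is $C^1$ and grows at most linearly, and $\mu$ is bounded. Hence there is a constant $L$ such that

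$$
|F(\tau\sigma)-F(\tau\mu)|\le L|s|\qquad\text{a.e. in }\Omega.\tag{7.8}
$$

**Step 2: $\rho$ is positive.** If $\rho=0$, then $m=\mu$, so $\omega=0$ and $K[m]=0$. By (7.6) and (7.5), $n=s=0$, and consequently $\tau=1$.

Since $m>0$ and $n=0$, we have $\vartheta=0$, and hence $z\le-\kappa$, a.e. on $\{\psi>0\}$. Equation (7.7) now gives $u=0$. Thus $z=0$, a contradiction.

**Step 3: comparison with an oscillating control.** Define

$$
\theta_*(x)=-\operatorname{sgn}\sin(Nx_1/\rho).
$$

This function has a primitive in $x_1$ bounded by $\pi\rho/N$. Therefore

$$
\left|\int_Bh\theta_*\,dx\right|\le\frac{\pi\rho}N\|\partial_1h\|_1\qquad\forall h\in C_c^1(B).\tag{7.9}
$$

On $\{\chi>0\}$, Lemma 5.2 says that $\theta$ is the sign of the following quantity whenever it is nonzero:

$$
F(\tau\mu)-F(\tau\sigma)-K[m]=-\varepsilon\exp(-1/\rho)\sin(Nx_1/\rho)+\gamma D,\tag{7.10}
$$

where

$$
D=\sqrt\varepsilon\tanh(\omega/\varepsilon)+\gamma\bigl(F(\tau\mu)-F(\tau\sigma)\bigr).
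$$

Since $0\le\omega/\varepsilon\le C$, estimates (7.6) and (7.8) give

$$
D\ge(C^{-1}\varepsilon^{-1/2}-2k_0L)\,\omega\ge0
$$

for small $\varepsilon$. Thus $\gamma\theta=1$ wherever $\gamma\theta_*=1$, and so $\gamma\theta\ge\gamma\theta_*$ a.e. on $\{\chi>0\}$.

Recall that $\xi$ is nonincreasing in $\theta$ and that $\gamma k>0$. Moreover,

$$
\xi(\cdot,\theta_*)=e+\tfrac12\bigl(\xi(\cdot,1)-\xi(\cdot,-1)\bigr)\theta_*\quad\text{a.e.}
$$

Using (7.1) and (7.9), and taking $N$ large, we obtain for every $x\in B'$

$$
\int_Bk(x,y)\xi(y,\theta(y))\,dy
\le\int_Bk(x,y)\xi(y,\theta_*(y))\,dy
\le-5\kappa+\frac{C\rho_0}N\le-4\kappa.\tag{7.11}
$$

**Step 4: the second control is inactive.** The function $K[m]$ is supported in $2B$ and bounded by $2\sqrt\varepsilon$. For small $\varepsilon$, its contribution to $z$ on $B'$ through (7.7) is therefore at most $\kappa$. By (7.11),

$$
z+3\kappa\le-A:D^2(-\Delta)^{-1}\mathcal R\qquad\text{a.e. in }B'.
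$$

Let $Z=\|(z+3\kappa)_+\|_{L^q(B')}$. The Calderón–Zygmund estimate, (7.5) and (7.8) give

$$
Z\le C\|\mathcal R\|_q\le C\varepsilon\bigl(|E|^{1/q}+Z\bigr).
$$

On $E$ we have $z\ge-\kappa$, so $2\kappa|E|^{1/q}\le Z$. It follows that $Z\le C\varepsilon Z$. For small $\varepsilon$ this forces $Z=0$ and $|E|=0$. Hence $n=s=0$ and $\omega=0$.

**Step 5: conclusion.** Now $D=0$ in (7.10), so $\theta=\theta_*$ a.e. on $\{\chi>0\}$. Thus $m-\mu=\delta\chi\mu\theta_*$. Applying (7.9) to the inner integral in the definition of $\rho(m)$ gives

$$
\rho=\rho(m)\le\frac{C\rho}N.
$$

For $N>C$ this contradicts Step 2. ∎

## Conclusion

In the two classes of Theorem 3.1, a $C^1$ local coupling satisfying (2.1) admits equilibria for all data exactly when it is nondecreasing. In particular, on smooth convex domains in dimension at least two, this identifies the $C^1$ local terms of at most linear growth that can be added to the existence theorem of Sales and Smears. Boundedness and smallness of the local coupling, the Cordes condition and mixed strategies do not replace monotonicity. The purely local problem with constant discount rate, and the time-dependent problem, are not decided by these arguments.

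## Appendix A. A function with negligible contact sets

Continuous functions without approximate derivatives go back to Jarník [13]. We include the elementary version needed in Section 6.

**Lemma A.1.** *There is $W\in C^1(\mathbb R^d)$, with $|W|\le1$ on $\overline\Omega$, such that $\{x\in O:W(x)=v(x)\}$ is null for every open $O\subset\Omega$ and every $v\in C^1(O)\cap W^{2,1}_{\rm loc}(O)$.*

*Proof.* Define the continuous function

$$
Y(t)=\sum_{k\ge1}2^{-k^2}\operatorname{dist}(4^{k^2}t,\mathbb Z).
$$

Let $h:\mathbb R\to\mathbb R$ be Lipschitz. The $k$th summand has slope $\pm2^{k^2}$ on consecutive intervals of length $\frac12 4^{-k^2}$. For large $k$, the Lipschitz constants of $h$ and of the preceding summands add up to at most $\frac12 2^{k^2}$. If $Y=h$ at two points $t,t'$ of one such interval, then

$$
\tfrac12 2^{k^2}|t-t'|\le\tfrac12\sum_{i>k}2^{-i^2}\le2^{-(k+1)^2}.
$$

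Thus $\{Y=h\}$ occupies at most the fraction $2\cdot4^{-k}$ of each interval. Letting $k\to\infty$ shows that this set is null. The same conclusion holds when $h$ is locally absolutely continuous, since on each compact interval such a function agrees with a Lipschitz function outside a set of arbitrarily small measure.

Set $W(x)=c_1\int_0^{x_1}Y(t)\,dt$, with $c_1>0$ so small that $|W|\le1$ on $\overline\Omega$. Almost everywhere on $\{W=v\}$ we have $c_1Y(x_1)=\partial_1v(x)$. The function $\partial_1v$ is locally absolutely continuous on almost every line parallel to the first coordinate axis. The result follows from Fubini's theorem. ∎
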